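# Kidney Exchange in Randomized $2^{O(\max\{0,\,2t-\ell_c\})}n^{O(1)}$ Time When Chains May Reach the Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Kidney exchange is solvable in polynomial time without length caps, whereas the known algorithms for the capped problem are exponential in the target number $t$ of transplants. We ask how large the caps must be, relative to the target, for this dependence to disappear. Let $\ell_p$ and $\ell_c$ be the chain and cycle caps, and put $d=\max\{0,2t-\ell_c\}$. When $\ell_p\ge t$, or when there are no altruistic donors, we give a randomized algorithm with one-sided error running in time
$$2^{O(d)}n^{O(1)}.$$
On these instances the problem is therefore in randomized polynomial time whenever $\ell_c\ge 2t-O(\log n)$. Randomness is used only for bipartite Exact Matching.

The main step is a pinning theorem. If $d$ is small compared with $t$ and one matching test fails, a minimum solution consists of two cycles. We show that a constant number of their vertices force every cycle packing covering them to be almost as large as the solution. The two cycles are then within $d$ of a minimum-cost flow, and representative families of sets of size $O(d)$ suffice to find a solution.

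Both thresholds are close to best possible. Without altruists, the problem is NP-complete for $\ell_c\ge2t-t^\varepsilon$, for every fixed $\varepsilon>0$. With one altruist, it is NP-complete for $\ell_p=t-1$ even if cycles are unrestricted.

**Keywords:** kidney exchange, parameterized algorithms, exact matching, disjoint paths, representative sets.

## 1 Introduction

A kidney exchange selects disjoint cycles of donor–recipient pairs and chains started by altruists, subject to a cycle cap $\ell_c$ and a chain cap $\ell_p$. Whether $t$ transplants are possible can be decided in randomized time $O^*(4^t)$ [12] and, by a recent theorem of Nguyen, in deterministic time $O^*(4^{t+o(t)})$ [16].

Nguyen's algorithm spends this much time even when the caps are generous. If $\ell_c\ge t$, it first computes a shortest cycle of length at least $t$. Yet with no caps at all, the problem is an assignment problem [1]. This suggests a question that appears not to have been studied: *how large must the caps be, compared with the target, for kidney exchange to become easy?*

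We show that the threshold is $t$ for chains and about $2t$ for cycles. Define the **shortfall** of an instance by $d:=\max\{0,\,2t-\ell_c\}$. If $\ell_p\ge t$ or there are no altruists, we obtain the randomized bound
$$T(d,n)=2^{O(d)}n^{O(1)}.\tag{1.1}$$
The shortfall is at most $2t$ and can be arbitrarily smaller than $t$.

The proof separates two kinds of solution. A packing with between $t$ and $\ell_c$ transplants cannot violate the cycle cap, and Exact Matching detects it. In particular, a solution consisting of one long cycle needs no exponential search.

If no such packing exists and $d\le t/2$, a minimum solution consists of two cycles, each slightly shorter than $t$. Determining their lengths exactly is not enough to find them, because a matching algorithm cannot keep them from merging into one forbidden cycle. Instead, we use the failure of the first test: no cycle packing has size in $[t,2t-d]$. From this gap we derive a constant number of vertices, the *pins*, such that the solution is within $d$ of the smallest cycle packing covering them. Flow duality then orders the vertices so that only $O(d)$ of them need to be remembered at a time.

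**Contributions.** We prove:

1. the bound (1.1) under the stated condition on chains (Theorem 11);
2. the pinning theorem (Theorem 5);
3. a deterministic algorithm for a fixed number of disjoint directed paths, single-exponential in their excess over the minimum-cost flow bound (Theorem 9).

Two reductions show that neither threshold can be lowered much (Proposition 13).

The polynomial in (1.1) has a very large constant degree, which we have not tried to reduce. When $d=\Theta(t)$ we do not improve the known exponential bases.

**Context and organization.** Section 2 reviews the nearest results and Section 3 fixes notation. Section 4 gives the matching test, Section 5 the pinning theorem, and Section 6 the path algorithm. Section 7 combines them. The reductions are in Appendices A and B.

## 2 Related Work

**Parameterized Kidney Exchange.** Abraham, Blum and Sandholm showed that the problem is polynomial without caps and NP-hard for every fixed cycle cap of at least three [1]. Fixed-parameter tractability in $t$ is due to Maiti and Dey [14]. The deterministic base was then lowered to $14.34$ [12], $6.855$ [19] and $4$ [16]. Tian and Xiao point out that two cycles of length $t-1$ are what forces these algorithms to track $2t$ vertices [19]. We show that, for small shortfall, two cycles of about this length are the only source of difficulty, and that nearly all of their vertices can be forgotten.

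**Exact Matching.** Papadimitriou and Yannakakis introduced Exact Matching together with Exact Cycle Sum, which asks for disjoint cycles of a prescribed total length [17]. Our matching test is this standard connection, extended to chains. Mulmuley, Vazirani and Vazirani gave a randomized polynomial algorithm [15], and a preprint of Du announces a deterministic one for bipartite graphs [5]. The exchange digraph of Section 5 is the usual digraph of alternating cycles, used for instance by Dürr, El Maalouly and Wulf to approximate Exact Matching [6]. Cutting a digraph along distance layers is also standard, as in Seymour's work on fractional cycle packing [18].

**Disjoint paths and cycle factors.** Fortune, Hopcroft and Wyllie proved that two disjoint directed paths are NP-hard to find, and solved the acyclic case with a pebble game [9]. Bang-Jensen, Bellitto, Lochet and Yeo find two arc-disjoint paths, each at most $d$ longer than a shortest path, in time $n^{O(d)}$ [3]. Our excess is measured against a flow instead. We combine the pebble game with representative families [8] for the most recently visited vertices, an idea related to the locally rainbow walks of Fluschnik, Kellerhals and Renken [7]. Our chain-cap reduction encodes truth values by permutations of parallel paths. Hörsch et al. [13] use this device, through Barrington's theorem [4], for cycle factors with parity constraints.

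## 3 Preliminaries

Let $G=(V,A)$ be a digraph on $n$ vertices without loops or parallel arcs. The altruists form a set $B\subseteq V$ of sources. Paths and cycles are directed and simple, and length counts arcs. A *chain* is a path that starts in $B$.

A *packing* $\mathcal D$ is a family of vertex-disjoint chains and cycles, and its *size* $c(\mathcal D)$ is its total length. A *cycle packing* has no chains. A packing is *feasible* if its chains have length at most $\ell_p$ and its cycles have length at most $\ell_c$. Kidney Exchange asks, given $(G,B,\ell_p,\ell_c,t)$, for a feasible packing of size at least $t$. We call such a packing a *solution*.

We may assume $1\le t\le n$. If $B=\varnothing$, the chain cap is irrelevant and we set $\ell_p:=t$.

### 3.1 Exact Matching and representative families

Bipartite Exact Matching asks whether a bipartite graph with red and blue edges has a perfect matching with exactly a given number of red edges. Apart from standard facts on flows and matchings, our algorithm uses three known results.

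**Theorem 1** ([15]). *Bipartite Exact Matching has a randomized polynomial-time algorithm that never accepts a no-instance and accepts a yes-instance with probability at least $1/2$.*

**Theorem 2.**

(a) ([19, 16]) *Kidney Exchange can be solved deterministically in time $2^{O(t)}n^{O(1)}$.*

(b) ([8]) *Given a family $\mathcal S$ of $p$-subsets of an $n$-element set and an integer $q$, one can compute deterministically, in time $|\mathcal S|\,2^{O(p+q)}n^{O(1)}$, a subfamily $\widehat{\mathcal S}$ of at most $2^{p+q}$ sets with the following property. Every set of size at most $q$ that is disjoint from some member of $\mathcal S$ is disjoint from some member of $\widehat{\mathcal S}$.*

The subfamily in (b) is called *$q$-representative*.

## 4 Packings Within the Cycle Cap

The *matching test* asks whether some packing, feasible or not, has size in $[t,\ell_c]$.

**Lemma 3** (Matching test). *The matching test can be performed with at most $n$ calls to bipartite Exact Matching. If $\ell_p\ge t$ and the test succeeds, the instance has a solution.*

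*Proof.* Take two copies $v^+,v^-$ of every vertex. Add a red edge $u^+v^-$ for each $(u,v)\in A$. Add blue edges $v^+v^-$ and $v^+b^-$ for all $v\in V$ and $b\in B$.

A packing of size $s$ gives a perfect matching with $s$ red edges: close each chain by a blue edge, and match each unused vertex to its own copy. Conversely, the red edges of a perfect matching form disjoint paths and cycles in $G$. If such a path starts at $v$, then $v^-$ is matched by a blue edge other than $v^+v^-$, so $v\in B$. Hence one call decides each size $s\le n$.

Now let $\mathcal D$ have size in $[t,\ell_c]$. Each of its cycles has length at most $\ell_c$. Either $\mathcal D$ is feasible, or it has a chain longer than $\ell_p\ge t$, whose first $t$ arcs form a solution. ∎

**Lemma 4** (Two-cycle reduction). *Suppose that $\ell_p\ge t$, that $d\le t/2$, and that the matching test fails. If a solution exists, then some solution consists of two cycles whose lengths satisfy*
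$$t-d<a_1,a_2<t,\qquad a_1+a_2>2t-d.\tag{4.1}$$
*In particular, $d\ge3$.*

*Proof.* Let $\mathcal D$ be a solution of minimum size $r$. Since the test fails, $r>\ell_c\ge 2t-d>t$. So $\mathcal D$ has no chain, as otherwise we could remove its last arc.

Each cycle of $\mathcal D$ has length at most $\ell_c$ and fails the test on its own, so it is shorter than $t$. Thus there are at least two cycles. Removing any one of them leaves fewer than $t$ arcs, so each has length greater than $r-t>t-d\ge t/2$. If there were three or more, removing one would leave more than $t$ arcs. Hence there are exactly two. Finally, $2t-d<r\le2t-2$ gives $d\ge3$. ∎

For $\ell_p\ge t\ge4$ and $\ell_c\ge2t-2$, the matching test alone therefore decides the instance.

## 5 Pinning Two Cycles

**Theorem 5** (Pinning). *Let $d\ge1$ and $t\ge1800d$, and suppose that no cycle packing of $G$ has size in $[t,2t-d]$. Let $C_1,C_2$ be disjoint cycles whose lengths $a_1,a_2$ satisfy (4.1), and put $r=a_1+a_2$. Then there is a set $U\subseteq V(C_1\cup C_2)$ of at most $10^6$ vertices, meeting both cycles, such that every cycle packing covering $U$ has size greater than $r-d$.*

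We view a much smaller packing as a very negative cycle in an exchange digraph. Such a cycle must somewhere travel far backwards along $C_1$ or $C_2$. We show that this motion can be blocked at a constant number of vertices.

Throughout this section, put $g:=\lfloor t/600\rfloor$ and $m:=20g$. Then
$$g\ge3d,\qquad 30m\le t<40m,\qquad a_1,a_2\ge29m.\tag{5.1}$$

### 5.1 The exchange digraph

Identify a cycle packing with the permutation that sends each covered vertex to its successor and fixes all other vertices. Let $\pi$ be the permutation of $\{C_1,C_2\}$.

The digraph $R$ has vertex set $V$. For $v\ne z$, it has an arc $v\to z$ if $(v,\pi(z))\in A$ or $v=\pi(z)$. The weight of this arc is
$$w(v,z):=[v\ne\pi(z)]-[z\ne\pi(z)]\in\{-1,0,1\}.$$
The arcs of weight $-1$ are exactly the reversed arcs of $C_1$ and $C_2$. We call them *down arcs*. Number each $C_i$ by $\mathbb Z_{a_i}$ in its own direction, so that down arcs go from $x$ to $x-1$.

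The map $\rho\mapsto\pi\circ\rho$ is a bijection from the cycle packings $N$ of $R$ to the cycle packings $F$ of $G$. Since $c(F)=\sum_v[v\ne\pi\rho(v)]$ and $r=\sum_v[\rho(v)\ne\pi\rho(v)]$, we have
$$c(F)=r+w(N).\tag{5.2}$$
Moreover, $F$ misses a vertex $v$ of $C_1\cup C_2$ exactly when $N$ uses the down arc leaving $v$.

**Lemma 6** (Forbidden weights). *Let $N$ be a cycle packing of $R$.*

(a) *Either $w(N)>-d$ or $w(N)<-(t-d)$.*

(b) *If $N$ avoids $V(C_{3-i})$ and $w(N)\le t-d$, then $w(N)$ is within $d$ of $0$ or of $-a_i$.*

*Proof.* If $-(t-d)\le w(N)\le-d$, then (5.2) and (4.1) give $c(F)\in[t,2t-d]$. This proves (a).

In (b), the packing $F$ contains $C_{3-i}$. Its other cycles form a packing of size $a_i+w(N)\ge0$. If $d\le w(N)\le t-d$, that size lies in $[t,2t-d]$, which is impossible. By (a), either $|w(N)|<d$, or $w(N)<-(t-d)$. In the latter case $0\le a_i+w(N)<d$. ∎

### 5.2 Short paths stay local

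For a walk $P$ in $R$, let $\operatorname{neg}(P)$ and $\operatorname{pos}(P)$ count its arcs of weight $-1$ and $+1$. A path is *short* if both counts are at most $m$. To *reduce* a walk is to erase closed subwalks until a path with the same ends remains. Reducing increases neither count.

**Lemma 7** (Locality). *Let $P$ be a path in $R$ from $y$ to $x$, both on $C_i$. Let $u\in[0,a_i)$ satisfy $u\equiv x-y\pmod{a_i}$.*

(a) *If $P$ is short, then $u<w(P)+2d$ or $u>a_i-3m$.*

(b) *If $P$ avoids $V(C_{3-i})$ and $\operatorname{pos}(P)\le t-d$, then $w(P)-u$ is within $2d$ of a multiple of $a_i$.*

*Proof.* Append to $P$ the $u$ down arcs leading from $x$ to $y$. The resulting closed walk has weight $w(P)-u$ and enters every vertex at most twice. Add loops until all in-degrees and out-degrees equal two. A 2-regular bipartite multigraph is a union of two perfect matchings, so the arcs of the walk split into two cycle packings of $R$. Each has weight at most $\operatorname{pos}(P)$.

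Part (b) now follows from Lemma 6(b). For (a), if both weights exceed $-d$, then $w(P)-u>-2d$. Otherwise Lemma 6(a) gives $w(P)-u<-(t-d)+m$. Since $w(P)\ge-m$, we get $u>t-d-2m>a_i-3m$. ∎

A *window* of $C_i$ is a set of $7m$ consecutive vertices starting at one of the positions $0,m,2m,\dots$ below $a_i$. Each cycle has at most $40$ windows.

By Lemma 7(a), any two vertices of $C_i$ on a short path are at cyclic distance less than $3m$. Consequently, **all vertices of $C_i$ on a short path lie in one window**. When working inside a window, we identify its vertices with $1,\dots,7m$ in order.

### 5.3 The cost of descending

A *link* is a path of $R$ with $\operatorname{pos}\le m$ that meets $C_1\cup C_2$ exactly in its two ends. A link that contains a down arc consists of that arc alone.

Let $I$ be a window of $C_i$ and $J$ a window of $C_{3-i}$. An *$(I,J)$-walk* is a concatenation of links whose ends lie in $I\cup J$. Its total length is not restricted.

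**Lemma 8** (Descent). *Every $(I,J)$-walk $W$ from $y\in I$ to $x\in I$ satisfies $\operatorname{neg}(W)>y-x-2d$.*

*Proof.* An *excursion* is an $(I,J)$-walk that meets $I$ exactly in its ends.

*Step 1: every excursion can be replaced by a walk with the same ends, no interior vertex on $C_i$, no larger $\operatorname{neg}$, and $\operatorname{pos}\le17m$.*

This is clear for a single link. Otherwise, remove the first and last links. What remains is a sequence of links joining vertices $j_0,j_1,\dots,j_s$ of $J$. Let $Q_0$ be the trivial path at $j_0$. Obtain $Q_k$ by appending the $k$-th link to $Q_{k-1}$ and reducing. The path $Q_k$ avoids $C_i$ and meets $C_{3-i}$ only in $J$, so $\operatorname{neg}(Q_k)\le7m$.

We show by induction that $\operatorname{pos}(Q_k)\le15m$. The bound for $Q_{k-1}$ gives $\operatorname{pos}(Q_k)\le16m$, and hence
$$|w(Q_k)-(j_k-j_0)|\le23m.$$
By Lemma 7(b), the quantity $w(Q_k)-(j_k-j_0)$ is within $2d$ of a multiple of $a_{3-i}\ge29m$. That multiple must be zero. Therefore
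$$\operatorname{pos}(Q_k)=w(Q_k)+\operatorname{neg}(Q_k)\le7m+2d+7m\le15m.$$
Restoring the first and last links around $Q_s$ completes the step.

*Step 2: selecting excursions.* For a walk $P$ from $y'\in I$ to $x'\in I$, define its *saving* by
$$\operatorname{sav}(P):=y'-x'-\operatorname{neg}(P).$$
Savings add under concatenation, vanish on down arcs within $I$, and do not decrease under reduction. Suppose for a contradiction that $\operatorname{sav}(W)\ge2d$.

Split $W$ into excursions. To each excursion from some $y'$ to some $x'<y'$, associate the real interval $[x',y']$. These intervals cover $[x,y]$. Choose a minimal subcover. Its excursions have total saving at least $\operatorname{sav}(W)$.

When the intervals of a minimal cover are listed in order, those in odd positions are pairwise disjoint, and so are those in even positions. Take the class with the larger total saving, and discard its members of nonpositive saving. We obtain excursions $E_1,\dots,E_q$, with $E_k$ going from $y_k$ to $x_k$, such that
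$$y_1>x_1>y_2>x_2>\dots>x_q,\qquad \operatorname{sav}(E_k)>0,\qquad \sum_k\operatorname{sav}(E_k)\ge d.$$
Replace each $E_k$ as in Step 1. This does not decrease its saving.

*Step 3: adding them one at a time.* Let $P_0$ be the trivial path at $y_1$. Obtain $P_k$ from $P_{k-1}$ by following down arcs to $y_k$, then following $E_k$, and reducing. Then
$$\operatorname{sav}(P_k)\ge\operatorname{sav}(E_1)+\dots+\operatorname{sav}(E_k)>0,$$
and all vertices of $P_k$ on $C_i$ lie in $[x_k,y_1]$. The down arcs from $x_k$ around $C_i$ to $y_1$ therefore close $P_k$ to a cycle of $R$. Its weight is
$$\operatorname{pos}(P_k)+\operatorname{sav}(P_k)-a_i.$$

Assume inductively that $\operatorname{pos}(P_{k-1})<d$. Then $\operatorname{pos}(P_k)+\operatorname{sav}(P_k)\le d+17m+7m\le25m$, so the cycle has weight at most $-4m\le-d$. By Lemma 6(a), its weight is less than $-(t-d)$. Hence
$$\operatorname{pos}(P_k)+\operatorname{sav}(P_k)<a_i-t+d<d.$$
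Since the saving is positive, $\operatorname{pos}(P_k)<d$, and the induction continues. For $k=q$ the same inequality contradicts $\operatorname{sav}(P_q)\ge d$. ∎

### 5.4 Choosing the pins

*Proof of Theorem 5.* Consider an ordered pair $(I,J)$ of windows on different cycles. For $v\in I\cup J$, let $\phi(v)$ be the minimum of $\operatorname{neg}$ over all $(I,J)$-walks from the vertex $7m$ of $I$ to $v$, or $\infty$ if there is none. Lemma 8 and the down arcs of $I$ give
$$7m-x-2d<\phi(x)\le7m-x\qquad(x\in I).\tag{5.3}$$
Along a link, $\phi$ increases by at most one, and it can increase only along a down arc.

Some residue class modulo $g$ contains the finite values $\phi(v)$ of at most $14m/g=280$ vertices $v\in I\cup J$. Put these vertices into $U$. Do this for all of the at most $3200$ pairs $(I,J)$, and add one vertex from each cycle. Then $|U|\le10^6$.

Call a walk *free* if it uses no down arc leaving $U$. A free $(I,J)$-walk cannot raise $\phi$ from a value in the chosen residue class to the next value. If it goes from $y\in I$ to $x\in I$, we therefore have $\phi(x)-\phi(y)<g$. By (5.3),
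$$y-x<g+2d.\tag{5.4}$$

We claim that every free cycle $N$ of $R$ has weight greater than $-d$. Otherwise $w(N)<-(t-d)$ by Lemma 6(a). Since $\operatorname{pos}(N)<\operatorname{neg}(N)\le r<2t$, the cycle has more than $m$ and fewer than $4t$ arcs of nonzero weight. Cut it into at most $4t/m+1$ short paths. One of them, $P$, satisfies
$$w(P)\le-\frac{t-d}{4t/m+1}\le-\frac m5=-4g,$$
where the second inequality uses $t\ge m+5d$.

For $1\le k\le4g$, let $v_k$ be the first vertex of $P$ at which the accumulated weight is $-k$. These vertices are distinct heads of down arcs, so at least $2g$ of them lie on one cycle $C_i$. Let $I$ and $J$ be windows containing the vertices of $P$ on $C_i$ and on $C_{3-i}$, respectively.

Take $k<k'$ with $v_k,v_{k'}\in I$. The subpath of $P$ from $v_k$ to $v_{k'}$ is a short, free $(I,J)$-walk of negative weight.

- If $v_{k'}<v_k$, then $v_k-v_{k'}<g+2d$ by (5.4).
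- If $v_{k'}>v_k$, then $v_{k'}-v_k<7m<a_i-3m$, so Lemma 7(a) gives $v_{k'}-v_k<2d$.

Thus any two of these vertices differ by less than $g+2d$. There are then at most $g+2d<2g$ of them. This contradiction proves the claim.

Finally, let $F$ be a cycle packing of $G$ that covers $U$. All cycles of the corresponding packing $N$ of $R$ are free, so each has weight greater than $-d$. If $w(N)\le-d$, add these cycles one at a time. The first partial sum that is at most $-d$ is greater than $-2d\ge-(t-d)$, contrary to Lemma 6(a). Hence $w(N)>-d$, and (5.2) gives $c(F)>r-d$. ∎

## 6 Disjoint Paths Near the Flow Bound

Let $H$ be an $n$-vertex digraph with distinct terminals $s_1,\dots,s_k,z_1,\dots,z_k$. Assume that no arc enters an $s_i$ and no arc leaves a $z_i$. Let $\mu$ be the minimum total length of $k$ disjoint paths from $\{s_1,\dots,s_k\}$ to $\{z_1,\dots,z_k\}$, **with any pairing**. One minimum-cost flow computation finds $\mu$.

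**Theorem 9** (Paths near the flow bound). *Suppose that $\mu$ is finite, $d\ge1$, and $L_1+\dots+L_k\le\mu+d$. One can decide deterministically in time $2^{O(kd)}n^{O(k)}$ whether there are disjoint paths $P_1,\dots,P_k$ such that $P_i$ goes from $s_i$ to $z_i$ and has length exactly $L_i$.*

### 6.1 Heights and runs

Duality for minimum-cost flows with unit vertex capacities provides, in polynomial time, integer *heights* $h(v)$ and integer prices $\lambda(v)\ge0$ with two properties. Every arc $(u,v)$ has nonnegative *slack*
$$\sigma(u,v):=1+\lambda(u)+h(u)-h(v),$$
and
$$\mu=\sum_i\bigl(h(z_i)-h(s_i)\bigr)-\sum_v\lambda(v).$$
Summing over the arcs of the desired paths shows that their total slack is at most $\sum_iL_i-\mu\le d$. Also $h(v)\ge h(u)+1-\sigma(u,v)$ on every arc. Hence
$$\text{a walk with $j$ arcs and total slack at most $d$ gains height at least } j-d.\tag{6.1}$$

Place token $i$ on $s_i$. A token is *active* while it is not on one of $z_1,\dots,z_k$. In a *move*, the active token of least height traverses one arc, with ties broken by index. A *run* is a sequence of moves of total slack at most $d$.

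A run is *clean* if no vertex is left twice. It is *complete* if each token $i$ ends on $z_i$ after exactly $L_i$ moves. The desired paths exist if and only if a clean complete run exists.

**Lemma 10** (Bounded memory). *Put $\kappa:=k(2d+1)$. If moves $p<q$ of a run leave the same vertex, then $q-p<\kappa$.*

*Proof.* Let $v$ be that vertex. The token that makes move $q$ is active until then, and by (6.1) its height is at most $h(v)+d$ at all earlier times. So each of the moves $p,\dots,q$ leaves a vertex of height at most $h(v)+d$.

Just before move $p$, every active token has height at least $h(v)$. After $j$ further moves of its own, it has height at least $h(v)+j-d$. Each token therefore makes at most $2d+1$ of the moves $p,\dots,q$. ∎

### 6.2 The dynamic program

*Proof of Theorem 9.* We may assume that every $L_i<n$. The *state* of a run records the position of each token, its number of moves, and the total slack used. We discard runs in which token $i$ makes more than $L_i$ moves, so there are $(d+1)n^{O(k)}$ states. The *signature* of a clean run is the set of vertices left in its last $\kappa$ moves, or in all its moves if there are fewer.

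Start with the empty run. Given the stored runs with $p$ moves, form all their clean extensions by one move. For each state, apply Theorem 2(b) to obtain a $\kappa$-representative subfamily of the signatures. Store one whole run for each retained signature. At most $4^\kappa$ runs are stored per state, which gives the claimed running time.

Accept if a complete run is stored. Every stored run is clean, so acceptance is correct.

Conversely, fix a clean complete run $\Gamma$, and let $\Gamma_{>p}$ denote its moves after the $p$-th. We show by induction on $p$ that some stored run $\Delta$ has the same state as the first $p$ moves of $\Gamma$, and that $\Delta$ followed by $\Gamma_{>p}$ is clean. The case $p=0$ is immediate.

Given $\Delta$ for $p$, append move $p+1$ of $\Gamma$. This is one of the extensions formed by the algorithm. Its signature avoids the set $Y$ of vertices left in the first $\kappa$ moves of $\Gamma_{>p+1}$. Therefore some stored run $\Delta'$ with the same state also has a signature avoiding $Y$.

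Because the states agree, $\Delta'$ followed by $\Gamma_{>p+1}$ is a run. Both parts are clean. By Lemma 10, a vertex left in both parts would belong to both $Y$ and the signature of $\Delta'$. There is no such vertex, so the induction continues. At its end, a complete run is stored. ∎

## 7 Main Result

**Theorem 11** (Kidney Exchange parameterized by shortfall). *Consider instances with $\ell_p\ge t$ or $B=\varnothing$, and let $d=\max\{0,2t-\ell_c\}$. Kidney Exchange can be decided deterministically in time $2^{O(d)}n^{O(1)}$ with at most $n$ calls to bipartite Exact Matching. Consequently, it has a randomized algorithm with one-sided error running in time $2^{O(d)}n^{O(1)}$.*

**Algorithm 1.**

1. If $t<1800\max\{d,1\}$, answer using Theorem 2(a).
2. Perform the matching test. If it succeeds, return YES. If it fails and $d\le2$, return NO.
3. Enumerate all pairs of disjoint nonempty cyclic sequences of distinct vertices, with at most $10^6$ vertices in total. Enumerate all assignments of a positive length to each cyclically consecutive pair of vertices, such that each sequence has total length less than $t$ and the overall total $L$ is at least $t$. For each choice:
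   - Split every listed vertex into a source carrying its outgoing arcs and a sink carrying its incoming arcs.
   - Compute the flow bound $\mu$ between these sources and sinks.
   - If $\mu$ is finite and $L\le\mu+d$, use Theorem 9 to look for disjoint paths of the assigned lengths, each from a listed vertex to the next one in its sequence. If they exist, return YES.
4. Return NO.

*Proof of Theorem 11.* Step 1 takes time $2^{O(d)}n^{O(1)}$. Assume from now on that $t\ge1800\max\{d,1\}$, so that $\ell_c\ge t$. Step 2 is correct by Lemmas 3 and 4.

Paths found in Step 3 join into two disjoint cycles. Each is shorter than $t\le\ell_c$, and their total length is at least $t$. So every positive answer is correct.

Suppose that a yes-instance reaches Step 3. Then $d\ge3$ and $\ell_c=2t-d$, and no cycle packing has size in $[t,2t-d]$. Lemma 4 gives cycles $C_1,C_2$ satisfying (4.1), of total length $r$. Let $U$ be the set given by Theorem 5.

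One iteration of Step 3 lists $U$ in its cyclic orders on $C_1$ and $C_2$, with the true lengths of the segments between its vertices. In that iteration $L=r$. Disjoint paths from the sources to the sinks, with any pairing, join into a cycle packing of $G$ that covers $U$ and has the same total length. Hence $\mu>r-d$, and Theorem 9 is invoked. The segments of $C_1$ and $C_2$ are paths of the required kind, so the algorithm returns YES.

Step 3 has $n^{O(1)}$ iterations. Each takes time $2^{O(d)}n^{O(1)}$, since $k\le10^6$.

For the randomized statement, answer the Exact Matching calls using Theorem 1. An error can only hide a successful matching test, so a no-instance is never accepted. ∎

A solution can be recovered by deleting arcs one at a time while the answer remains positive. Any deterministic polynomial algorithm for bipartite Exact Matching, such as the one announced in [5], makes the entire procedure deterministic. We do not rely on that announcement.

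**Why the parameter drops.** The recurrences of [19, 16] keep a partial solution disjoint from up to $2t$ future vertices. Once the solution is pinned, the flow heights guarantee disjointness from all but the next $O(d)$ vertices.

**Corollary 12.** *Suppose that chains are unrestricted or absent, and let $\tau$ be the maximum size of a feasible packing. With high probability, a maximum feasible packing can be found in time $2^{O(\max\{0,\,2\tau-\ell_c\})}n^{O(1)}$.*

*Proof.* Apply Theorem 11, with the error reduced by repetition, to the targets $1,2,\dots$ until the answer is negative. No target exceeds $\tau+1$. Then recover a solution for the last positive target. ∎

### 7.1 Limits on the two caps

**Proposition 13.** *Kidney Exchange is NP-complete in each of the following settings.*

(a) *For any fixed $\varepsilon>0$: there are no altruists and $\ell_c\ge2t-t^\varepsilon$.*

(b) *For any fixed $j\ge1$: there is one altruist, $\ell_p=t-j$, and cycles are unrestricted.*

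The proofs are in Appendices A and B. Part (a) shows that the factor $2$ in the shortfall cannot be decreased unless $\mathrm{NP}=\mathrm{RP}$. Part (b) shows that the condition $\ell_p\ge t$ cannot be relaxed by even one, under the same assumption.

The single-exponential dependence on $d$ is also hard to improve. Directed $k$-Path is the special case with one altruist adjacent to every vertex, $t=\ell_p=k$ and $\ell_c=0$, so that $d=2k$. Ajaykrishnan, Lokshtanov, Saurabh and Xue show that a deterministic $2^{k/s(k)}n^{O(1)}$ algorithm for that problem, with $s$ computable, nondecreasing and unbounded, would give $\mathrm{FPT}=\mathrm W[1]$ [2].

## 8 Conclusion

When chains may reach the target, the exponential cost of kidney exchange is governed by the amount by which the cycle cap falls short of $2t$. A logarithmic shortfall can be handled in randomized polynomial time, while a shortfall of $t^\varepsilon$ is NP-hard. Chains allow no such tolerance, since a cap of $t-1$ is already NP-hard.

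It remains open how few pins suffice, which determines the degree of our polynomial. It is also open whether the shortfall parameterization extends to arc utilities.

## Appendix A. Hardness for Cycle Caps Just Below $2t$

*Proof of Proposition 13(a).* Membership in NP is clear. Given a digraph $H$ on $N$ vertices and distinct terminals $s_1,z_1,s_2,z_2$, it is NP-hard to decide whether there are disjoint paths from $s_1$ to $z_1$ and from $s_2$ to $z_2$ [9].

Let $L=(2N+2)^{\lceil1/\varepsilon\rceil}$. For $i=1,2$, add a path from $z_i$ to $s_i$ with $L$ new interior vertices. Put
$$t=L+N+1,\qquad \ell_c=2L.$$
Then $2t-\ell_c=2N+2\le t^\varepsilon$.

Two disjoint paths as required close to two disjoint cycles. Each has length at most $L+N\le\ell_c$, and their total length is at least $2L+4\ge t$.

Conversely, a cycle packing of size at least $t$ must use both added paths. A single cycle through both is longer than $\ell_c$. So in a solution they lie on different cycles, whose remaining parts are the required paths in $H$. ∎

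## Appendix B. Hardness for Chain Caps Just Below $t$

*Proof of Proposition 13(b).* We reduce from satisfiability of a formula $\Phi$ built from variables, negation and binary disjunction. Each variable occurrence is a *leaf*. For now, the leaves receive truth values independently.

**Blocks.** For each subformula we build a *block* with three entries and three exits, each indexed by $\mathbb Z_3$. Its arcs are *leaf arcs* and *wires*. An assignment to the leaves selects all wires and some leaf arcs. We maintain the following invariant.

> If the subformula has value $f\in\{0,1\}$, the selected arcs form three disjoint paths that cover the block, and the path from entry $i$ ends at exit $i+f$.

A leaf has entries $p_0,p_1,p_2$ and exits $q_0,q_1,q_2$. The value false selects the three arcs $p_i\to q_i$, and the value true selects the three arcs $p_i\to q_{i+1}$. These are the only two perfect matchings from its entries to its exits.

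For a negation, relabel the block. New entry $i$ is old entry $-i$, and new exit $i$ is old exit $1-i$. The path from new entry $i$ then ends at new exit $i+1-f$.

For the disjunction of blocks $X$ and $Y$, add three wires:

- from exit $0$ of $X$ to entry $0$ of $Y$;
- from exit $1$ of $X$ to entry $1$ of $Y$;
- from exit $2$ of $Y$ to entry $2$ of $X$.

The new entries $0,1,2$ are entries $0,1$ of $X$ and entry $2$ of $Y$. The new exits $0,1,2$ are exits $0,1$ of $Y$ and exit $2$ of $X$. Write $X_i$ and $Y_i$ for the selected paths starting at entry $i$ of each block. They concatenate as follows.

| Values of $X,Y$ | From entry 0 | From entry 1 | From entry 2 | Exits reached |
|---|---|---|---|---|
| $0,0$ | $X_0Y_0$ | $X_1Y_1$ | $Y_2X_2$ | $0,1,2$ |
| $1,0$ | $X_0Y_1$ | $X_1$ | $Y_2X_2Y_0$ | $1,2,0$ |
| $0,1$ | $X_0Y_0$ | $X_1Y_1X_2$ | $Y_2$ | $1,2,0$ |
| $1,1$ | $X_0Y_1X_2Y_0$ | $X_1$ | $Y_2$ | $1,2,0$ |

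Each row uses all six paths, so the invariant holds.

**Closing the construction.** In the block of $\Phi$, join exit $i+1$ to entry $i$ by a path with $j$ new interior vertices, for each $i\in\mathbb Z_3$.

Every leaf exit now has one outgoing arc, and every leaf entry has one incoming arc. The cycle factors, meaning the cycle packings that cover all vertices, therefore correspond exactly to the assignments to the leaves. If $\Phi$ is false, the factor is one Hamiltonian cycle. If $\Phi$ is true, it consists of three cycles, each with at least $j$ vertices.

**Consistency.** List the leaves of one variable as $1,\dots,s$. For each $h<s$, use one common new vertex $y_h$ to subdivide both the arc $p_0\to q_0$ of leaf $h$ and the arc $p_0\to q_1$ of leaf $h+1$. Do this for every variable, and call the resulting digraph $H$.

Let $S$ consist of $y_1,\dots,y_{h-1}$ and the entries of leaves $1,\dots,h$. Let $T$ consist of $y_1,\dots,y_{h-1}$ and the exits of those leaves. Then $|S|=|T|$. All out-neighbors of $S$ lie in $T\cup\{y_h\}$, and all in-neighbors of $T$ lie in $S\cup\{y_h\}$.

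Counting the arcs from $S$ to $T$ in a cycle factor shows that the predecessor of $y_h$ lies in leaf $h$ if and only if its successor does. So the factor traverses exactly one of the two arcs subdivided by $y_h$. It therefore comes from an assignment to the leaves in which exactly one of "leaf $h$ is false" and "leaf $h+1$ is true" holds. This says that the two leaves have the same value.

Conversely, every consistent assignment gives a cycle factor of $H$. Thus the cycle factors of $H$ correspond to the assignments to the variables of $\Phi$.

**The instance.** Choose a vertex $v$ of $H$ and transfer its outgoing arcs to a new altruist $b$. Put $t=|V(H)|$ and $\ell_p=t-j$, and leave cycles unrestricted.

A packing of size at least $t$ must cover every vertex of $H$. Since $v$ has no outgoing arcs, the chain from $b$ ends at $v$. Such packings correspond to the cycle factors of $H$, with the cycle through $v$ becoming the chain. The chain has length $t$ for a falsifying assignment and length at most $t-j$ for a satisfying one. Hence the instance has a solution if and only if $\Phi$ is satisfiable. ∎

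## References

[1] D. J. Abraham, A. Blum and T. Sandholm. Clearing algorithms for barter exchange markets: enabling nationwide kidney exchanges. *EC*, 2007.

[2] Ajaykrishnan E S, D. Lokshtanov, S. Saurabh and J. Xue. After ETH: Subexponential parameterized algorithms for undirected paths and cycles. arXiv:2612.13406, 2026.

[3] J. Bang-Jensen, T. Bellitto, W. Lochet and A. Yeo. The directed 2-linkage problem with length constraints. arXiv:1907.00817, 2019.

[4] D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. Syst. Sci.* 38, 1989.

[5] Y. Du. Bipartite exact matching in P. arXiv:2604.01571, 2026.

[6] A. Dürr, N. El Maalouly and L. Wulf. An approximation algorithm for the exact matching problem in bipartite graphs. *APPROX*, 2023.

[7] T. Fluschnik, L. Kellerhals and M. Renken. Locally rainbow paths. *AAAI*, 2024.

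[8] F. V. Fomin, D. Lokshtanov, F. Panolan and S. Saurabh. Efficient computation of representative families with applications in parameterized and exact algorithms. *J. ACM* 63(4), 2016.

[9] S. Fortune, J. Hopcroft and J. Wyllie. The directed subgraph homeomorphism problem. *Theor. Comput. Sci.* 10, 1980.

[12] Ú. Hébert-Johnson, D. Lokshtanov, C. Sonar and V. Surianarayanan. Parameterized complexity of kidney exchange revisited. *IJCAI*, 2024.

[13] F. Hörsch, Cs. Király, M. Mendoza-Cadena, Gy. Pap, E. Szabó and Y. Yamaguchi. Odd and even harder problems on cycle-factors. arXiv:2510.18393, 2025.

[14] A. Maiti and P. Dey. Parameterized algorithms for kidney exchange. *IJCAI*, 2022.

[15] K. Mulmuley, U. V. Vazirani and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7, 1987.

[16] B. T. Nguyen. Kidney exchange in deterministic $O^*(4^{t+o(t)})$ time. arXiv preprint, November 2026.

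[17] C. H. Papadimitriou and M. Yannakakis. The complexity of restricted spanning tree problems. *J. ACM* 29, 1982.

[18] P. D. Seymour. Packing directed circuits fractionally. *Combinatorica* 15, 1995.

[19] K. Tian and M. Xiao. A faster deterministic algorithm for kidney exchange via representative set. arXiv:2603.18471, 2026.
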